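# Averaging through Chaotic Bursts for Almost Every Smooth Slow Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study planar maps of Rulkov type. A slow variable shifts an analytic unimodal map with negative Schwarzian derivative and is driven in turn by its iterates. We assume that all invariant measures of the fast map push the slow variable in the same direction. For almost every smooth slow law, we prove that one passage through the bifurcation diagram obeys the averaging principle, apart from a set of initial points and time-scale ratios of superpolynomially small measure. The system is deterministic and fully coupled. For Rulkov's fast map with $4<\alpha<8/\sqrt3$, and almost every slow law that is positive on the spiking region, this gives the limiting duration of a burst. "Almost every" cannot be dropped: averaging fails for analytic laws that cross a period doubling in the destabilizing direction.

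---

Bursting neurons can keep accurate time even though their spikes are chaotic [1,2]. Rulkov's explanation of regular rhythms in such cells [1] depends on an averaging step. The slow variable is frozen and the spikes are replaced by their mean. A burst then lasts as long as the mean drift takes to cross a gap between two bifurcation curves. Jaquette, Kedia, Sander and Touboul [2] support the regularity of the timing by simulations and by a model with independent random spikes.

The averaging theorems known to us do not justify this step. Those for fully coupled deterministic systems need smooth invariant measures or hyperbolic fast dynamics [3]. Results on unimodal maps treat a fast map that is independent of the slow variable [4], a fixed small change of parameter [5], or added noise [6]. During a burst the slow variable crosses a dense set of periodic windows, and the spikes themselves determine how it does so. Can this feedback keep an orbit away from the expected statistics?

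We show that, for almost every slow law with a definite direction of drift, it cannot. Consider the map $F$ given by

$$x_{n+1}=f(x_n)+y_n,\qquad y_{n+1}=y_n-\sigma G(x_n,y_n),\tag{1}$$

and write $z_n=(x_n,y_n)$ and $f_y=f+y$. Rulkov's cell has $f=\alpha/(1+x^2)$ and $G=x+\beta/\sigma$, where we keep $\beta/\sigma$ fixed. Our assumption on the fast map is the following.

**(U)** The function $f$ is even and real analytic, with negative Schwarzian derivative. Its only critical point is $0$, and $f''(0)<0$. For $y$ in a compact interval $Y$, the map $f_y$ has a repelling fixed point $-b(y)<0$ and sends a symmetric compact interval $I_y\subset(-b(y),b(y))$ into its interior. Both $b(y)$ and $I_y$ vary continuously. The kneading sequence is not constant on $Y$.

For almost every $y$, the map $f_y$ has a physical measure $\mu_y$, which is either carried by an attracting cycle or absolutely continuous [7]. Put $\Omega=\{(x,y):y\in Y,\ x\in I_y\}$ and $\bar\varphi(y)=\int\varphi(x,y)\,d\mu_y(x)$. The error of the averaging principle is

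$$\mathcal E_\sigma(z_0)=\sup_{\varphi,\,n}\left|\sigma\sum_{j<n}\varphi(z_j)-\int_{y_n}^{y_0}\frac{\bar\varphi(y)}{\bar G(y)}\,dy\right|.$$

The supremum is over $1$-Lipschitz functions with $|\varphi|\le1$ and over $n$ with $y_0,\dots,y_n\in Y$. The choice $\varphi=1$ compares $y_n$ with the solution of $\dot y=-\bar G(y)$.

We start from any $C^1$ slow law $g$ satisfying a drift condition.

**(D)** There is $g_0>0$ such that $\int g(x,y)\,d\nu(x)\ge g_0$ for every $y\in Y$ and every $f_y$-invariant probability measure $\nu$ on $I_y$.

To define "almost every", fix a smooth function $0\le\phi\le1$ that is supported in $(-1,1)$ and equals $1$ on $[-\frac12,\frac12]$. Put $\kappa_k=\kappa\,2^{-k\sqrt{\log k}}$ and

$$u(x)=\sum_{k\ge2}\kappa_k\sum_{i\in\mathbb Z}\xi_{ki}\,\phi(2^kx-i),\qquad \psi(x,y)=\sum_{k\ge2}\kappa_k\sum_{i,j\in\mathbb Z}\xi_{kij}\,\phi(2^kx-i)\phi(2^ky-j).$$

The coefficients are independent and uniform on $[-1,1]$. With $v$ an independent copy of $u$, set

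$$G(x,y)=g(x,y)+\psi(x,y)+v(x)+u(x)-u(f(x)+y).\tag{2}$$

The perturbation $G-g$ is $C^\infty$, and each of its $C^r$ norms near $\Omega$ is $O(\kappa)$. We fix any $\kappa>0$ small enough that always $|G-g|\le g_0/4$. The function $G$ is chosen once and depends on neither $n$ nor $\sigma$.

**Theorem 1.** *Assume (U) and (D), and let $G$ be given by (2). For all $\epsilon,M>0$ there is $\sigma_0>0$ such that*

$$\mathbb P\big(\mathcal E_\sigma(z_0)>\epsilon\big)\le\sigma^M\qquad\text{for all } z_0\in\Omega \text{ and } \sigma<\sigma_0 .$$

By Fubini's theorem and the Borel–Cantelli lemma, almost every $G$ therefore has two properties.

- For Lebesgue almost every $z_0\in\Omega$, we have $\mathcal E_{1/k}(z_0)\to0$ as the integer $k\to\infty$.
- For all $\epsilon$ and $M$, the pairs $(\sigma,z_0)\in(0,s)\times\Omega$ with $\mathcal E_\sigma(z_0)>\epsilon$ have measure $O(s^M)$.

Since $g$ is arbitrary and the restriction on $\kappa$ involves $g$ only through $g_0$, these properties are prevalent [8] among $C^r$ laws satisfying (D), for $1\le r\le\infty$.

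For Rulkov's $f$ with $4<\alpha<8/\sqrt3$, let $y_f$ be the fold value, at which the resting state merges with the repelling point at $x=-b_f$. Let $y_c<y_f$ be the crisis value. These correspond to the curves $L_{\tau12}$ and $L_h$ of [1]. We check below that $\alpha+y_f<b_f$. Fix a threshold $\vartheta$ between these two numbers.

**Theorem 2.** *For this $f$, let $g$ be $C^1$ with $g\ge g_0>0$ on $[-\vartheta,\vartheta]\times[y_c,y_f]$; an example is $g=x+\beta/\sigma$ with $\beta/\sigma>\vartheta$. Let $G$ be given by (2). Fix $y_0\in(y_c,y_f)$ and $|x_0|<\min(\vartheta,b(y_0))$, and let $T_B$ be the first time at which $x_n<-\vartheta$. Then for all $\epsilon,M>0$ and all sufficiently small $\sigma$,*

$$\mathbb P\left(\Big|\sigma T_B-\int_{y_c}^{y_0}\frac{dy}{\bar G(y)}\Big|>\epsilon\right)\le\sigma^M .$$

**Theorem 3.** *Assume (U), and let $G$ itself be real analytic and satisfy (D). Suppose that a cycle in $I_y$ loses stability through the multiplier $-1$ as $y$ decreases through an interior point $y_d$ of $Y$. Then $\liminf_{\sigma\to0}\mathcal E_\sigma(z_0)>0$ on a nonempty open set of initial points. For the fast map of Theorem 2, such a point $y_d\in(y_c,y_f)$ always exists.*

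Theorem 3 applies the known mechanism of delayed loss of stability [9]. It shows that Rulkov's linear law is among the exceptions when $\beta/\sigma>\vartheta$.

The obstacle in Theorem 1 is a chain of very close returns to the critical point, which could cancel all expansion. The perturbation varies on the scale of one slow step by less than any power of $\sigma$, too little to break such a chain directly. We show that a long chain forces the fast variable to visit new locations. There it meets much larger coefficients of (2) for the first time, and these break the chain. The tiny coefficients then suffice to keep the orbit out of the remaining exceptional set. We borrow binding to the critical orbit from Benedicks and Carleson [10]. The use of finely localized random perturbations of a fixed map follows Kaloshin–Hunt and Tsujii [11].

*The frozen map.* Fix $y_*\in Y$ and write $f_*=f_{y_*}$, regarded as a map of $[-b,b]$. Put $\mu=\mu_{y_*}$, $c_j=f_*^j(0)$ and $D_j=(f_*^j)'(c_1)$. Constants $c,C>0$ and $\lambda>1$ may change from line to line. They may depend on $y_*$ and $\epsilon$, but not on $\sigma$ or the random coefficients. We write $|A|$ for Lebesgue measure and use the Kantorovich distance between probability measures.

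Avila and Moreira [7, Theorem A, Lemmas 4.3 and 5.6] proved that almost every $y_*$ is of one of two kinds. Either $f_*$ is *regular*, meaning that $0$ is attracted to a hyperbolic attracting cycle, or all cycles repel and, for $j\ge1$,

$$|D_j|\ge c\lambda^j,\qquad |c_j|\ge cj^{-C},\qquad Q:=\sum_{i\ge0}D_i^{-1}\ne0.\tag{3}$$

In the second case also $|(f_*^n)'(x)|\ge c\lambda^n$ whenever $f_*^n(x)=0$. This is the backward Collet–Eckmann condition. **We assume the second case until Proposition 7.**

We use Mañé's theorem [12] in the following form. Orbits that spend $n$ steps in a compact set containing no critical point and no non-repelling periodic point have derivative at least $c\lambda^n$, and their initial points have exponentially small measure. We also use

$$|f_*^{-n}A|\le C|A|^{1/2},\qquad \Big|\Big\{x:\operatorname{dist}\Big(\frac1n\sum_{j<n}\delta_{f_*^jx},\,\mu\Big)>\epsilon\Big\}\Big|\le Ce^{-cn}.\tag{4}$$

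The first bound is due to Nowicki and van Strien [13]. The second, with $\mu$ in place of Lebesgue measure, is the large deviation bound for Collet–Eckmann maps [14], applied to finitely many Lipschitz functions.

To pass from $\mu$ to Lebesgue measure, recall that the density of $\mu$ is bounded below on its support, a cycle of intervals containing $0$ in its interior [15]. By Mañé's theorem, all but exponentially few points enter the support within a small fixed fraction of the $n$ steps. The first bound in (4) controls those that do.

The next estimate goes back to Nowicki [16]. We include a proof.

**Lemma 1.** *An orbit $x_j=f_*^j(x_0)$ satisfies $|(f_*^n)'(x_0)|\ge c\lambda^n\min_{j<n}|x_j|$. If $|x_j|\ge|x_n|/4$ for all $j<n$, then $|(f_*^n)'(x_0)|\ge c\lambda^n$.*

*Proof.* We first prove the second bound when $0<|x_n|\le b/2$ and $|x_j|\ge|x_n|$ for $j<n$. Let $J\ni x_0$ be the maximal interval of monotonicity of $f_*^n$. An endpoint of $f_*^nJ$ is either $-b$ or a point $c_k$ such that $f_*^k$ maps $[0,x_{n-k}]$ monotonically onto $[c_k,x_n]$. Such a $c_k$ cannot lie between $0$ and $x_n$. Otherwise, by evenness, $f_*^k$ would map an interval monotonically into itself and have a non-repelling cycle. Hence $0\in f_*^nJ$.

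By the negative Schwarzian, the square root of the absolute derivative of a monotone branch is a concave function of the image point. Suppose the endpoint beyond $x_n$ is a point $c_k$ with $|c_k|<2|x_n|$. Concavity for the last $k-1$ iterates gives

$$|c_k-x_n|\ge\tfrac14|D_{k-1}|\,|c_1-x_{n-k+1}|\ge c|D_{k-1}|x_n^2\ge c|D_k||x_n|\ge c|x_n|.$$

So in every case $f_*^nJ$ contains $0$ and $(1+c)x_n$. Concavity and the backward Collet–Eckmann condition give the bound.

For a general orbit, fix a small $r_0$. After a visit at distance $r<r_0$ from $0$, follow the critical orbit until the first $p$ with $|D_p|\ge r^{-3/2}$. Here $p\le C\log(1/r)$ and the deviations are $O(r^{1/2})$, so (3) bounds the distortion by $2$. These $p+1$ steps contribute at least $c|D_p|^{1/3}$.

A stretch outside $(-r_0,r_0)$ that ends on entering it is covered by the first part, with a constant independent of $r_0$. For small $r_0$, the factors $c|D_p|^{1/3}$ absorb these constants and still grow exponentially in $p$. The last stretch either stays outside $(-r_0,r_0)$, where Mañé's theorem applies, or contributes $cr|D_j|$ for some $j<p$. This proves the first assertion.

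Applying it with $n+1$ in place of $n$ gives the second when $x_n\neq0$. The case $x_n=0$ is the backward Collet–Eckmann condition. ∎

*Drifting orbits.* Let $F_0$ be the map (1) with $\sigma=0$. By (D) and compactness, there is $k$ such that $\frac1k\sum_{j<k}g\circ F_0^j>g_0/2$ near $\Omega$. This average equals $g+U\circ F_0-U$, where $U=\sum_{j<k}(1-\frac{j+1}k)\,g\circ F_0^j$. Therefore $y-\sigma U$ decreases by at least $c\sigma$ at each step of $F$. Along orbits near $\Omega$ we obtain, with constants independent of $y_*$ and $\epsilon$,

$$y_i-y_j\ge c\sigma(j-i)-C\sigma,\qquad |z_i-z_j|\ge c\sigma\qquad(i<j).\tag{5}$$

From now on $\sigma$ is sufficiently small, and

$$L=\log\frac1\sigma,\qquad \Gamma=e^{L^{1/4}},\qquad \Delta=e^{-L^{1/2}},\qquad h=2^{-\lfloor L^{3/4}\rfloor},\qquad \delta=\sigma^{3/4}.$$

Each of $L,\Gamma,\Delta^{-1},h^{-1},\sigma^{-1}$ eventually exceeds every fixed power of the preceding one.

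A *pseudo-orbit* is a sequence $x_0,\dots,x_n$ in $I_{y_*}$ with $n\le\Gamma$ whose errors $e_j=x_{j+1}-f_*(x_j)$ satisfy $|e_j|\le\Gamma\sigma$. Orbits of $F$ that start in the strip

$$\Sigma=I_{y_*}\times\{|y-y_*|\le\Gamma\sigma/2\}$$

give pseudo-orbits for $H=\lfloor\Gamma^{1/2}\rfloor$ steps, with $e_j=y_j-y_*$.

A time $j$ is a *return* if $|x_j|<\Delta$, and a *deep return* if $|x_j|<\delta$. The sequence is *free* if it has no return before time $n$, and *shallow* if it has no deep return before time $n$. It *lands* if $n$ is a return. Its *word* is the list of signs of $x_0,\dots,x_{n-1}$. Put $A_{i,j}=\prod_{i\le l<j}f'(x_l)$.

**Lemma 2.** *(a) A free sequence of any length $n$, with errors at most $\sqrt h$, has $|A_{0,n}|\ge c\Delta\lambda^n$. If it lands, then $|A_{0,n}|\ge c\lambda^n$.*

*(b) For a free pseudo-orbit let $\ell_0=\Delta^3$; if it lands, $\ell_0=\Delta\Gamma^{-2}$ is also allowed. There is an interval of length at least $\ell_0/|A_{0,n}|$ whose true orbits stay within $C\Delta\Gamma^{-2}$ of $x_0,\dots,x_n$. In particular, they have the same word.*

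*Proof.* (a) Cut the sequence into blocks of length $n_0=\lceil C\log(1/\Delta)\rceil$ and a last block that is no longer. In each block the true orbit of the first point stays within $C^{n_0}\sqrt h\le\Delta^3$ of the sequence. The two derivatives thus agree up to a factor $2$. By Lemma 1, a full block contributes at least $c\Delta\lambda^{n_0}\ge\lambda^{n_0/2}$. Apply the appropriate half of Lemma 1 to the last block.

(b) Put $\beta_n=\ell_0$ and $\beta_j=(\beta_{j+1}+\Gamma\sigma)/|f'(x_j)|$. By (a), $\beta_j\le C\Delta\Gamma^{-2}$. Hence $f'$ varies by a factor $1+O(\Gamma^{-2})$ within distance $2\beta_j$ of $x_j$. By backward induction, $[x_n-\ell_0,x_n+\ell_0]$ pulls back to an interval within $(1+C\Gamma^{-2})^{n-j}\beta_j\le2\beta_j$ of $x_j$. On the final interval, $|(f_*^n)'|\le2|A_{0,n}|$. ∎

Let $p(t)$ be the first $j$ with $|D_j|\ge t$.

**Lemma 3.** *Let a pseudo-orbit start with $|x_0|<\Delta$, and put $d=x_0^2+\sigma$. As long as $\max_{i\le j}d|D_i|\le C\Gamma^{-3}$,*

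$$x_{j+1}-c_{j+1}=D_j\Big(\sum_{i\le j}\frac{e_i}{D_i}+O(d)\Big)=O(\Gamma d|D_j|),\qquad A_{1,j+1}=D_j\big(1+O(\Gamma^{-1})\big),$$

*and $j+1$ is not a return. The formula for $A_{1,j+1}$ also holds if its factors are evaluated at any points within $C\Gamma^{-2}$ of $c_1,\dots,c_j$.*

*Proof.* By (3), $j\le CL$ and $|c_i|\ge L^{-C}$ for $1\le i\le j+1$. Moving the points $c_i$ by $O(\Gamma^{-2})$ thus changes each partial product of derivatives by a factor $1+O(\Gamma^{-1})$. We have $x_1-c_1=e_0+O(x_0^2)$. Each later deviation is the previous one times a difference quotient of $f$, plus the new error. Solving this recursion and using $\sum|D_i|^{-1}<\infty$ gives the formula by induction. The deviations remain $O(\Gamma^{-2})$, which closes the induction and excludes returns. ∎

Let $k_0$ be a constant with $\lambda^{k_0}\ge4$, where $\lambda$ is that of Lemma 2. Let $Z$ consist of the points $c_j$ with $0\le j\le L^2$ and the periodic points of $f_*$ of period at most $k_0$.

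Define $W_k=\sum_w\sup|A_{0,n}|^{-1}$. The sum is over words $w$ of all lengths $n\le\Gamma$. The supremum is over shallow landing pseudo-orbits with word $w$ and exactly $k$ returns before time $n$, and is zero if there are none.

**Lemma 4.** *On a shallow pseudo-orbit, $|A_{i,j}|\ge c\delta$. If $\operatorname{dist}(x_{j-1},Z)\ge\Gamma^{-4}/2$, then $|A_{i,j}|\ge c\Delta$. Moreover $W_k\le2^{-k}/\Delta$.*

*Proof.* A return at distance $r\in[\delta,\Delta)$ from $0$, together with the next $p(\Gamma^{-6}/(r^2+\sigma))$ points, is called a *bound piece*. By Lemma 3, it contains no further return and stays within $C\Gamma^{-5}$ of $Z$. Its derivative is at least

$$\frac{c\,\Gamma^{-6}r}{r^2+\sigma}\ge\Gamma^{-7}\Delta^{-1}.$$

An incomplete bound piece has derivative at least $c\delta$. Starting at time $i$, divide the sequence into alternating free and bound pieces. All free pieces except possibly the last one land. Lemma 2(a) gives the first two assertions, since under the extra hypothesis the last piece is free.

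For free landing words of equal length $n$, the intervals of Lemma 2(b) are disjoint and lie in $f_*^{-n}(-2\Delta,2\Delta)$. So (4) gives $W_0\le C\Gamma^3\Delta^{-1/2}$. The word of a bound piece is determined by its first sign and its length, which leaves at most $CL$ choices. Therefore

$$W_k\le W_0\,(CL\,\Gamma^7\Delta\,W_0)^k\le2^{-k}/\Delta.\qquad∎$$

The next lemma controls the feedback through the slow variable.

**Lemma 5.** *Let $n\le\Gamma$, and suppose that all products $A_{i,j}=a_i\cdots a_{j-1}$ with $0\le i\le j\le n$ have modulus at least $c\delta$. If $X_0=E_{-1}$ and $X_{j+1}=a_jX_j+E_j+O(\sigma\sum_{i\le j}|X_i|)$, then*

$$\frac{X_n}{A_{0,n}}=\sum_{j=-1}^{n-1}\frac{E_j}{A_{0,j+1}}+O(\sigma^{1/5})\sum_{j=-1}^{n-1}\Big|\frac{E_j}{A_{0,j+1}}\Big|.$$

*Proof.* Divide the recursion by $A_{0,j+1}$ and sum. The error terms total at most $C\Gamma^2\sigma\delta^{-1}\max_i|X_i/A_{0,i}|$, and $C\Gamma^2\sigma/\delta\le\sigma^{1/5}$. It follows that this maximum is at most twice the last sum in the statement. ∎

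We apply Lemma 5 both to derivatives and to differences of two orbits with the same word. For differences, $a_j$ is the difference quotient of $f$ between $x_j$ and $x_j'$. The negative Schwarzian gives

$$a_j^2\ge f'(x_j)f'(x_j'),\tag{6}$$

so a lower bound on $|A_{i,j}|$ that holds for both orbits also holds for the product of these quotients.

As a first application, fix $G$ and $y_0$ and vary $x_0$, so that $E_j=0$ for $j\ge0$. Among shallow orbits from $\Sigma$ with a given word of length $n\le H$, the map $x_0\mapsto x_n$ is injective and has derivative at least $|A_{0,n}|/2$ in modulus. Any measurable set $E$ of such initial values therefore satisfies

$$|E|\le C\sup_E|A_{0,n}|^{-1}.\tag{7}$$

*Deep returns.* Put $\hat y=y-\sigma u(x)$. This change of variables preserves area and turns (1) and (2) into

$$x_{j+1}=f(x_j)+\hat y_j+\sigma u(x_j),\qquad \hat y_{j+1}=\hat y_j-\sigma(g+\psi+v)(z_j).\tag{8}$$

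Step $j$ now involves $u$ and $v$ only at the point $x_j$.

Assign to each $x$ the bump $\phi(\cdot/h-i)$ with $i=\lfloor x/h+\frac12\rfloor$. It equals $1$ at $x$. Its coefficients enter (8) with amplitude $\rho=\sigma\kappa_{\lfloor L^{3/4}\rfloor}=\sigma^{1+o(1)}$.

**Lemma 6.** *Fix $(x_0,\hat y_0)$ with $x_0\in I_{y_*}$, $|\hat y_0-y_*|\le\frac34\Gamma\sigma$ and $\operatorname{dist}(x_0,Z)\ge\Gamma^{-4}$. Let $s$ and $t$ be the coefficients, in $u$ and $v$, of the bump assigned to $x_0$. Fix all other coefficients. The probability over $(s,t)$ of at least two deep returns by time $H$ is at most $\sigma^{1/3}$.*

*Proof.* Fix the first two deep return times $n<n'$ and the signs of the other $x_j$ with $0<j<n'$. We show that $(s,t)\mapsto(x_n,x_{n'})$ is injective on the corresponding set, with Jacobian at least

$$c\rho^2|A_{1,n}|\,|A_{n+1,n'}|.\tag{9}$$

*Step 1: revisits.* Call $j$ a *visit* if $|x_j-x_0|\le3h$. We claim that any two visits $0\le i<j<n$ satisfy

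$$|A_{i+1,j+1}|\ge4.\tag{10}$$

The zeros of $f_*^k(x)-x$ are simple. So $j-i\le k_0$ would put $x_0$ within $Ch$ of $Z$, and hence $j-i>k_0$.

Repeat $x_{i+1},\dots,x_j$ periodically, with errors $O(h)$ at the junctions. If there is no return, Lemma 2(a) applied to many repetitions gives $|A_{i+1,j+1}|\ge\lambda^{j-i}\ge4$. Otherwise decompose one period as in Lemma 4. The last piece is free, and together with the first piece it forms a free landing sequence. With $k\ge1$ returns the product is at least $(c\Gamma^{-7}/\Delta)^k\ge4$. This proves (10).

*Step 2: variations.* Let $X_j$ be the change in $x_j$ caused by changes $S$ in $\rho s$ and $R$ in $-\rho t$. The changes may be infinitesimal. They may also be differences between two points of our set with the same $(x_n,x_{n'})$. Let $\phi_j$ be the value of the bump at $x_j$, and put $\Phi_j=\sum_{i<j}\phi_i$. The change in $y_i$ is $O(|X_i|+|X_{i+1}|)$, so (8) gives

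$$X_0=0,\qquad X_{j+1}=a_jX_j+\phi_jS+\Phi_jR+O\Big(\sigma\sum_{i\le j}|X_i|\Big).\tag{11}$$

Here $X_1=S$, and $1\le\Phi_j\le\Gamma$ for $j\ge1$.

For finite differences we also have $X_{j+1}=a_jX_j+O(\Gamma\sigma)$. Solving backward from $X_n=X_{n'}=0$ gives $|X_j|\le C\Gamma^2\sigma/\delta<h$. Thus a time with $\phi_j\ne0$ is a visit for both orbits. By (6), the bounds of Lemma 4 and (10) apply to the products of the $a_j$, which we again call $A_{i,j}$.

*Step 3: the first return.* By (10), $\sum_{1\le j<n}\phi_j/|A_{1,j+1}|\le\frac13$. Lemma 5, started at time $1$, gives

$$|X_n/A_{1,n}|\ge\tfrac12|S|-C\Gamma^2|R|/\delta.\tag{12}$$

Suppose now that $X_n=0$, so that $|S|\le C\Gamma^2|R|/\delta$. Solve (11) backward from time $n$. By Lemma 4, the terms containing $S$ are divided by products of modulus at least $c\Delta$, and the other terms by at least $c\delta$. Hence $\max_{j\le n}|X_j|\le\sigma^{-o(1)}|R|/\delta$, and

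$$\sigma\sum_{j\le n}|X_j|\le\sigma^{1/5}|R|.$$

*Step 4: the second return.* Still assuming $X_n=0$, apply Lemma 5 from time $n+1$, with

$$E_j=\phi_jS+\Phi_jR+O(\sigma^{1/5}|R|)\qquad(j\ge n).$$

Put $p=p(\Gamma^{-6}/\sigma)$. Lemma 3 shows that $n'>n+p+1$. For $n\le j\le n+p$ it also gives $\phi_j=0$ and $A_{n+1,j+1}=D_{j-n}(1+O(\Gamma^{-1}))$. These times contribute $\Phi_nR\,(Q+o(1))$ to the sum in Lemma 5, and $O(\Phi_n|R|)$ to the sum of absolute values.

For later $j$, Lemma 4 gives $|A_{n+1,j+1}|\ge\sigma^{-1+o(1)}\delta$. The bound improves to $\sigma^{-1+o(1)}$ when $\phi_j\ne0$. The later terms therefore total at most $\sigma^{1-o(1)}(|S|+|R|/\delta)=o(|R|)$. Since $Q\neq0$,

$$|X_{n'}|\ge c|R|\,|A_{n+1,n'}|\qquad\text{whenever }X_n=0.\tag{13}$$

*Step 5: summation.* For finite differences, (13) and (12) force $R=S=0$, which is injectivity. For infinitesimal changes, (12) with $R=0$ and (13) give (9).

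The image of our set lies in a square of side $2\delta$. We apply the change of variables formula and sum over times and signs. By Lemma 4, the first stretch contributes a factor $\sum_kW_k\le2/\Delta$. In the second stretch the first $p$ signs are fixed and contribute $C\Gamma^6\sigma$, and the rest contributes $2/\Delta$. The probability is at most

$$C\delta^2\rho^{-2}\,\Gamma^6\sigma\,\Delta^{-2}=\sigma^{1/2-o(1)}.\qquad∎$$

We can now show that almost all points of the strip begin a block with the correct statistics.

**Proposition 7.** *For almost every $y_*$, every $\epsilon>0$ and all small $\sigma$, there is a set $B=B(G)\subset\Sigma$ with the following properties.*

1. *Whether $z\in B$ is determined by the points $z,Fz,\dots,F^Hz$.*
2. *$\mathbb E|B|\le\exp(-\frac1{31}L\log L)$.*
3. *If $x_0\in I_{y_*}$, $|y_0-y_*|\le2\sigma$ and $z_0,\dots,z_H\notin B$, then for some $1\le T\le H$ the empirical measure of $x_0,\dots,x_{T-1}$ is within $3\epsilon$ of $\mu$.*

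*Proof.* Put $\ell=\lceil L^2\rceil$, $T_0=\lceil L^{10}\rceil$, $T_{k+1}=T_k^3$ and $m=\lfloor\frac1{10}\log L\rfloor$. Then $\log T_{2m}=O(L^{0.22}\log L)$, so $T_{2m}<H/2$.

First assume (3). Let $N(T)$ count the deep returns before time $T$. Let $\mathcal F_k$ be the event that $N(T_j)>\sqrt{T_j}$ for all $j\le k$. We take $B$ to be the union of three sets.

- $B_1$: the first $\ell$ points contain no return, and their empirical measure is more than $2\epsilon$ from $\mu$.
- $B_2$: there are $\ell$ returns by time $H$, with no deep return before the last of them.
- $B_3$: the orbit satisfies $\mathcal F_{2m}$.

Apply (7) on each horizontal line. By Lemma 2(b), each word occurring in $B_1$ has its own interval inside the large deviation set of (4). Hence $|B_1|\le C\Delta^{-3}e^{-c\ell}$. Also $|B_2|\le CW_{\ell-1}$. Both bounds are at most $e^{-cL^2}$, for every $G$.

To bound $B_3$, put $q=p(\Gamma^{-3}/\sigma)$, so that $cL\le q\le CL$. After a deep return at time $n$, the errors are $e_{n+i}=y_n-y_*+O(i\sigma)$. Lemma 3 gives

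$$x_{n+q+1}=c_{q+1}+D_q\big(Q(y_n-y_*)+O(\sigma)\big).$$

Deep returns are more than $q$ steps apart, so by (5) their values of $y$ differ by at least $cL\sigma$. Thus *the points $x_{n+q+1}$ belonging to different deep returns are at least $\Gamma^{-3}$ apart.*

Call a time $\tau$ *fresh* if $x_\tau$ is at distance at least $\Gamma^{-4}$ from $Z$ and from all earlier $x_j$. Let $k+2\le2m$. On $\mathcal F_{k+2}$ there is a fresh time in $[T_k,T_{k+1}+q]$. Otherwise all points up to time $T_{k+1}+q$ would lie within $H\Gamma^{-4}$ of the set $Z\cup\{x_j:j<T_k\}$, which has at most $2T_k$ elements. This is impossible, since more than $T_k^{3/2}$ of these points are $\Gamma^{-3}$ apart.

Let $\tau$ be the first fresh time from $T_k$ on. On $\mathcal F_{k+2}$ we have $N(T_{k+2})>T_{k+1}^{3/2}>\tau+3$. So at least two deep returns occur between $\tau$ and $T_{k+2}$.

Now fix $(x_0,\hat y_0)$. Split $\mathcal F_k\cap\{\tau\le T_{k+1}+q\}$ according to the value of $\tau$ and the bump assigned to $x_\tau$. That bump vanishes at all earlier points. By (8), changing its two coefficients alters neither the part of the event we are in nor the point $(x_\tau,\hat y_\tau)$. Lemma 6 applies on each part, and gives

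$$\mathbb P(\mathcal F_{k+2})\le\sigma^{1/3}\,\mathbb P(\mathcal F_k).$$

Iterating and integrating over $(x_0,\hat y_0)$ yields $\mathbb E|B_3|\le\sigma^{m/3}$. This proves property 2.

For property 3, since $z_0\notin B_3$, some $T=T_k$ has $N(T)\le\sqrt T$. Since the orbit avoids $B_2$, it has $O(\ell\sqrt T)$ returns before time $T$. Cut $[0,T)$ into pieces of length $\ell$. The pieces containing a return, together with the incomplete last piece, occupy a fraction $O(\ell^2/\sqrt T)=O(1/L)$ of the time. Every other piece has empirical measure within $2\epsilon$ of $\mu$, because the orbit avoids $B_1$.

Finally let $f_*$ be regular. Choose neighborhoods $V'\Subset V$ of the union of $\{0\}$ and the attracting cycle, with $\overline V$ in the basin. Let $B$ consist of the points whose orbits avoid $V$ for $\ell$ steps. The proof of Lemma 2 applies to these orbits, with Mañé's theorem in place of Lemma 1. It gives intervals of true orbits that avoid $V'$. Then (7) and Mañé's theorem give $|B|\le C\Delta^{-3}e^{-c\ell}$. An orbit that enters $V$ follows the cycle within $\epsilon$ after a bounded number of further steps. So property 3 holds with $T=T_0$. ∎

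*Averaging.* The dynamics may concentrate orbits on very small sets, so the small area of $B$ is not yet enough. The function $\psi$ supplies the missing estimate.

**Lemma 8.** *For every $z_0\in\Omega$ and $n\ge2$,*

$$\mathbb P\big(z_0,\dots,z_{n-1}\in\Omega,\ z_n\in B\big)\le e^{CL\sqrt{\log L}}\;\mathbb E|B|.$$

*Proof.* Choose a level $k$ with $2^{-k}$ a sufficiently small multiple of $\sigma$, up to a factor $2$. By (5), the support of each level-$k$ bump of $\psi$ then contains at most one of $z_0,\dots,z_{n+H}$. The amplitude of these bumps in (1) is $\eta=\sigma\kappa_k\ge e^{-CL\sqrt{\log L}}$.

Assign to each point of the plane a level-$k$ bump equal to $1$ there. Fix the two bumps assigned to $z_{n-2}$ and $z_{n-1}$; there are $O(\sigma^{-4})$ choices. Fix all coefficients except their coefficients $\xi$ and $\xi'$. Let $E$ be the set of pairs $(\xi,\xi')$ for which the event occurs with these two bumps.

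The point $z_{n-2}$ is constant on $E$. On $E$ we have

$$x_n=\text{const}-\eta\xi,\qquad y_n=(\text{a function of }\xi)-\eta\xi'.$$

So the resulting points $z_n$ fill an area $\eta^2|E|$. The orbit of each such point avoids both supports for $H$ steps. By property 1, the point belongs to $B$ for every value of the two coefficients. Hence $\eta^2|E|$ is at most the conditional expectation of $|B|$. Integrate over the other coefficients and sum over the pairs of bumps. ∎

*Proof of Theorem 1.* By Lusin's theorem there is a compact set $K\subset Y$, with $|Y\setminus K|<\epsilon$, on which $y\mapsto\mu_y$ is continuous. We may choose it so that the constants above are uniform on $K$. Take a $\sigma$-net of $O(1/\sigma)$ points $y_*\in K$.

By (5), an orbit stays in $\Omega$ for $O(1/\sigma)$ steps. Proposition 7 and Lemma 8 show that, from time $2$ until it leaves $\Omega$, it avoids all the sets $B$ of the net. The exceptional probability is at most

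$$C\sigma^{-2}\exp\Big(CL\sqrt{\log L}-\tfrac1{31}L\log L\Big)\le\sigma^M.$$

Consider such an orbit, and divide its time as follows. If $\operatorname{dist}(y_j,K)>\sigma$, take a single step. Otherwise take the block given by Proposition 7 for a net point $y_*$ within $2\sigma$ of $y_j$. Here $x_j\in I_{y_*}$, because the intervals $I_y$ are mapped into their interiors with a uniform margin. The first two and the last $H$ steps contribute $o(1)$ to $\mathcal E_\sigma$ and may be discarded, as may one incomplete block.

For the single steps, the intervals $[y_j-\sigma,y_j+\sigma]$ avoid $K$ and have bounded overlap by (5). So there are $O(\epsilon/\sigma)$ single steps. On a block $[j,j+T)$,

$$\sigma\sum_{j\le i<j+T}\varphi(z_i)=\sigma T\big(\bar\varphi(y_*)+O(\epsilon)\big),\qquad y_j-y_{j+T}=\sigma T\big(\bar G(y_*)+O(\epsilon)\big).$$

We have $\bar G\ge g_0/2$, and the functions $\bar\varphi/\bar G$ are equicontinuous on $K$. The sum over the block therefore differs from $\int_{y_{j+T}}^{y_j}\bar\varphi/\bar G\,dy$ by

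$$O(\epsilon\sigma T)+O\big(|[y_{j+T},y_j]\setminus K|\big).$$

These intervals also have bounded overlap. Summing gives $\mathcal E_\sigma(z_0)=O(\epsilon)$, with a constant independent of $K$ and $\epsilon$. ∎

*Duration of a burst.* We prove Theorem 2. For Rulkov's $f$, the point $-b$ is fixed when $y=-b-\alpha/(1+b^2)$. Its multiplier is $2\alpha b/(1+b^2)^2$, and

$$f_y(0)-b=b\Big(\frac{\alpha b}{1+b^2}-2\Big).$$

The crisis occurs at $b_c=(\alpha+\sqrt{\alpha^2-16})/4\in(1,\sqrt3)$, where the multiplier is $4/(1+b_c^2)>1$. The fold occurs at the value $b_f>b_c$ where the multiplier equals $1$. On $(b_c,b_f]$, the parameter $y$ increases with $b$ and $0<f_y(0)<b$. In particular $\alpha+y_f<b_f$.

Take $Y=[y_c+\epsilon,y_0]$, and let $I_y$ have half-width slightly less than $\min(\vartheta,b(y))$. There is no fixed point in $(-b,0]$, so $I_y$ is mapped into its interior. The Schwarzian derivative is $-3/(2x^2)$. As $y\downarrow y_c$, the critical orbit spends a finite but unbounded time near $-b$. So the kneading sequence is not constant on $Y$ when $\epsilon$ is small.

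Thus (U) and (D) hold. By Theorem 1 with $\varphi=1$, the slow time needed to reach $y_c+\epsilon$ is $\int_{y_c}^{y_0}dy/\bar G+O(\epsilon)$, outside the allowed probability. The burst cannot end earlier. If it continues, it reaches $y_*=y_c-\epsilon$ within $O(\epsilon/\sigma)$ further steps, since $G$ is bounded below.

At $y_*$ the critical orbit converges to the resting state, which lies to the left of $-b_f$. Fix $\vartheta'\in(\vartheta,b_f)$. By Singer's theorem [12], a non-repelling cycle in $[-\vartheta',\vartheta']$ would attract the critical point, so there is none. An orbit from the strip over $[-\vartheta,\vartheta]$ at $y_*$ that stays in $[-\vartheta,\vartheta]$ for $2\ell$ steps must avoid a fixed neighborhood of $0$ for the first $\ell$ steps.

As in the regular case of Proposition 7, the initial points of such orbits have area at most $e^{-cL^2}$. The bounds (5) hold throughout the burst, so the proof of Lemma 8 applies to this set. Our orbit avoids it except with superpolynomially small probability. Since $x_n\le\alpha+y_f<\vartheta$ for $n\geq1$, the orbit leaves to the left within $2\ell$ steps. ∎

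*Analytic laws.* We prove Theorem 3 by Neishtadt's iteration [9]. Let the cycle have period $p$, a point $\chi_0(y)$ and multiplier $\Lambda(y)$. In a complex neighborhood of $(\chi_0(y_d),y_d)$, write

$$F^p(x,y)=\big(P(x,y),\ y-\sigma\Theta(x,y)\big),\qquad P=f_y^p+O(\sigma).$$

The function $\Theta$ is bounded, and by (D) it is at least $c$ at nearby real points. Define

$$\mathcal R_k(y)=P(\chi_k(y),y)-\chi_k\big(y-\sigma\Theta(\chi_k(y),y)\big),\qquad \chi_{k+1}=\chi_k+\frac{\mathcal R_k}{1-\Lambda}.$$

Then $\mathcal R_0=O(\sigma)$ on a fixed disc about $y_d$. Reduce the radius by $C_0\sigma$ at each step. As long as $\chi_k-\chi_0=O(\sigma)$ and $\chi_k'=O(1)$, Cauchy's estimate gives

$$\|\mathcal R_{k+1}\|\le C(\sigma+C_0^{-1})\|\mathcal R_k\|\le\tfrac12\|\mathcal R_k\|$$

for large $C_0$. Summing the corrections and their Cauchy bounds preserves both conditions. After $c/\sigma$ steps we obtain a real curve $\chi=\chi_0+O(\sigma)$ with defect at most $e^{-c/\sigma}$.

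Under $F^p$, the deviation $\zeta=x-\chi(y)$ satisfies

$$|\zeta_{\rm new}|\le\big(|\Lambda(y)|+C|\zeta|+C\sigma\big)|\zeta|+e^{-c/\sigma}.$$

Start near the attracting cycle, slightly above $y_d$. The deviation is exponentially small by the time $y$ is halfway to $y_d$. It remains exponentially small until $y=y_d-c'$, if $c'>0$ is small enough.

Let $\varphi$ be the distance, truncated at $1$, to the union of the cycles over this range of $y$. Its sum in $\mathcal E_\sigma$ tends to zero. Its integral has a positive limit, because for almost every $y\in(y_d-c',y_d)$ the measure $\mu_y$ is not carried by the repelling cycle.

It remains to find $y_d$ for Rulkov's map. At $y_c$ the map is full and all its cycles in $[-b_c,b_c]$ repel. For each $k$ it has a cycle with one positive and $k$ negative points, whose multiplier is below $-1$. At a fixed $y_1\in(y_c,y_f)$ there is no such cycle for large $k$, because cycles other than $-b$ stay away from $-b$.

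Continue the cycle as $y$ increases from $y_c$. While its multiplier is at most $-1$, it continues analytically and keeps its signs. So the multiplier must cross $-1$ before $y_1$. The first crossing is the required $y_d$. ∎

Under the drift condition, then, and for almost every smooth slow law, the time needed to cross a fixed gap is asymptotically independent of the chaotic trajectory. This is the single-cell step on which the regularization argument of [1] relies. It holds even though the averaged velocity is only known to be a measurable function.

The results concern one passage of one cell. We have not proved synchronization of a network or treated successive bursts, and $\sigma_0$ is not explicit. The ratio $\beta/\sigma=1$ used in the figures of [1] violates (D) near the crisis, because $-b_c<-1$. For perturbations of that law, Theorem 1 covers only those parts of a burst on which (D) holds.

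---

[1] N. F. Rulkov, Phys. Rev. Lett. **86**, 183 (2001).

[2] J. Jaquette, S. Kedia, E. Sander, and J. D. Touboul, arXiv:2209.05638.

[3] D. V. Anosov, Izv. Akad. Nauk SSSR Ser. Mat. **24**, 721 (1960); Yu. Kifer, arXiv:0710.2405; J. De Simoi and C. Liverani, Invent. Math. **213**, 811 (2018).

[4] A. Korepanov, Z. Kosloff, and I. Melbourne, arXiv:1509.06772.

[5] N. Dobbs and A. Korepanov, arXiv:1807.03652.

[6] V. Baladi and M. Viana, Ann. Sci. École Norm. Sup. **29**, 483 (1996); W. Shen, arXiv:1107.2537.

[7] A. Avila and C. G. Moreira, Astérisque **286**, 81 (2003); numbering as in arXiv:math/0105221.

[8] B. R. Hunt, T. Sauer, and J. A. Yorke, Bull. Amer. Math. Soc. **27**, 217 (1992).

[9] A. I. Neishtadt, Differ. Equ. **23**, 1385 (1987); C. Baesens, Physica D **53**, 319 (1991).

[10] M. Benedicks and L. Carleson, Ann. of Math. **122**, 1 (1985).

[11] V. Yu. Kaloshin and B. R. Hunt, Ann. of Math. **165**, 89 (2007); M. Tsujii, Acta Math. **194**, 37 (2005).

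[12] W. de Melo and S. van Strien, *One-Dimensional Dynamics* (Springer, Berlin, 1993), Chaps. II and III.

[13] T. Nowicki and S. van Strien, Invent. Math. **105**, 123 (1991).

[14] G. Keller and T. Nowicki, Commun. Math. Phys. **149**, 31 (1992); I. Melbourne and M. Nicol, Trans. Amer. Math. Soc. **360**, 6661 (2008), with the tower of H. Bruin, S. Luzzatto, and S. van Strien, Ann. Sci. École Norm. Sup. **36**, 621 (2003).

[15] G. Keller, Ergodic Theory Dynam. Systems **10**, 717 (1990).

[16] T. Nowicki, Fund. Math. **142**, 45 (1993).
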